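# A short pathwise proof of the polynomial type large deviation inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshida (2011) proved a polynomial type large deviation inequality for a partially locally asymptotically quadratic random field on a bounded parameter set, under tail conditions on the remainder, nondegeneracy and identifiability conditions, and two moment bounds. We give a shorter proof under the same conditions. The score, the error in the law of large numbers and the identifiability index are combined into one random radius. After a single union bound, the argument is a deterministic comparison at each parameter value. It gives an explicit constant and a bound that decays with the local parameter. As an application, we estimate the moments of M and Bayes type estimators with a single scaling, the latter under a logarithmic moment condition on the normalizing integral.

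**Keywords** Large deviation · Quasi-likelihood analysis · Random field · Bayes type estimator

## 1 Introduction

In the theory of Ibragimov and Has'minskii (1981), an estimator is studied through the likelihood ratio $\mathbb Z_T(u)$, regarded as a random function of a rescaled parameter $u$. Convergence of this function on compact sets identifies the limit of the estimator. To pass to moments, as one must for bias correction or information criteria, one also has to show that $\mathbb Z_T$ is unlikely to be large far from the origin. Kutoyants (1984, 2004) developed this method for stochastic processes, where the required estimate is often the hardest step.

Yoshida (2011, Theorem 1) obtained such an estimate without reference to a particular model. From a local quadratic expansion, quantitative nondegeneracy and identifiability, and moment bounds, he derived

$$
P\Big[\sup_{|u|\ge r}\mathbb Z_T(u)\ge e^{-r^q/2}\Big]\le \frac{C_L}{r^L}\qquad(T>0,\ r>0),
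$$

where $L>0$ and $q\in(1,2)$ are determined by the assumptions. The inequality has been applied to sampled diffusions (Yoshida 2011), Lévy driven equations (Masuda 2013) and regularized estimation (Masuda and Shimizu 2017; Kinoshita and Yoshida 2019).

To our knowledge, the original proof is still the simplest available. The conditional version in Yoshida (2018, Theorem 3.1) follows that proof. The simplified theory of Yoshida (2021) streamlines the assumptions and the passage to limit theorems, but obtains the inequality by invoking the theorem of 2011.

The purpose of this note is to shorten the proof itself. We retain the original conditions [A1]–[A6], the exponents, the random limit information, the nuisance parameter and the uniformity in the true value. The proof uses no result other than Markov's inequality.

The simplification comes from proving a pointwise statement: outside one event of probability at most $C_Lr^{-L}$,

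$$
\log\mathbb Z_T(u)\le-\tfrac23|u|^q\qquad\text{whenever }|u|\ge r.
$$

Three of the hypotheses say that certain powers of random variables have tails of the same order $r^{-L}$. Beyond the largest of these powers, the negative term in $\log \mathbb Z_T(u)$ dominates the error, and this can be checked for each $u$ separately. There is then no need to maximize over $u$ or to estimate the probabilities of intermediate suprema.

The division of the parameter set into an inner and an outer region is Yoshida's and is built into his hypotheses. The decomposition of the field in each region is also his. A deterministic bound holding simultaneously at all distant parameter values is what Spokoiny (2012) calls an upper function, and turning moment bounds into a random threshold is a common device. Our contribution is the choice of threshold and the resulting short argument. Section 2 gives the proof and compares it with the original. Section 3 is an application.

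## 2 Polynomial type large deviation inequality

We use the setting of Yoshida (2011, Sect. 2). Let $\Theta\subset\mathbb R^m$ be bounded and open, let $\mathcal T$ be any set, and let $\mathbb H_T$ $(T>0)$ be real random fields on $\Theta\times\mathcal T$. The true value $\xi_0=(\theta_0,\tau_0)$ ranges over a set $K\subset\Theta\times\mathcal T$. We write $P$ for $P_{\xi_0}$ and $E$ for its expectation.

Fix numbers $L>0$, $\alpha\in(0,1)$, $\rho_1$, $\rho_2$ and $\beta_2$. These numbers and the constants $c_i$ below do not depend on $\xi_0$, $T$ or $r$. The other objects may depend on $\xi_0$, which we omit from the notation. As in the original, the suprema and events that occur are assumed measurable. The supremum of a nonnegative function over the empty set is taken to be zero.

For deterministic $a_T\in\mathrm{GL}(m)$, put $b_T=\{\lambda_{\min}(a_T'a_T)\}^{-1}$, so that $|u|\le b_T^{1/2}|a_Tu|$. Let

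$$
\mathbb U_T=\{u\in\mathbb R^m;\ \theta_0+a_Tu\in\Theta\},\qquad V_T(r)=\{u\in\mathbb U_T;\ |u|\ge r\},
$$

and define

$$
\begin{aligned}
\mathbb Z_T(u,\tau)&=\exp\{\mathbb H_T(\theta_0+a_Tu,\tau)-\mathbb H_T(\theta_0,\tau)\},\\
\mathbb Y_T(\theta,\tau)&=b_T^{-1}\{\mathbb H_T(\theta,\tau)-\mathbb H_T(\theta_0,\tau)\}.
\end{aligned}
$$

Suppose that on $\mathbb U_T\times\mathcal T$,

$$
\log\mathbb Z_T(u,\tau)=\Delta_T(\tau)[u]-\tfrac12\Gamma(\tau)[u,u]+r_T(u,\tau),\tag{1}
$$

with a random linear form $\Delta_T(\tau)$ and a random bilinear form $\Gamma(\tau)$. Given a random field $\mathbb Y$ on $\Theta\times\mathcal T$, set

$$
D_T=\sup_{\tau\in\mathcal T}|\Delta_T(\tau)|,\qquad
W_T=b_T^{\frac12-\beta_2}\sup_{\substack{(\theta,\tau)\in\Theta\times\mathcal T\\ |\theta-\theta_0|\ge b_T^{-\alpha/2}}}|\mathbb Y_T(\theta,\tau)-\mathbb Y(\theta,\tau)|.
$$

The following conditions are to hold for all $\xi_0\in K$, $T>0$ and $r>0$.

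**[A1]** $P[S_T(r)^c]\le c_1r^{-L}$, where

$$
S_T(r)=\Bigg\{\sup_{\substack{(u,\tau)\in V_T(r)\times\mathcal T\\ |u|\le b_T^{(1-\alpha)/2}}}\frac{|r_T(u,\tau)|}{1+|u|^2}<r^{-\rho_1}\Bigg\}.
$$

**[A2]** $P[A(r)^c]\le c_2r^{-L}$, where

$$
A(r)=\big\{\Gamma(\tau)[u,u]\ge4r^{-\rho_1}|u|^2\ \text{ for all }(u,\tau)\in\mathbb R^m\times\mathcal T\big\}.
$$

**[A3]** For a positive random variable $\chi=\chi(\xi_0)$ and a positive number $\rho=\rho(\xi_0)$, almost surely

$$
\mathbb Y(\theta,\tau)\le-\chi|\theta-\theta_0|^\rho\quad\text{for all }(\theta,\tau)\in\Theta\times\mathcal T.
$$

**[A4]** $0<\rho_1<1$, $\ \alpha\rho<\rho_2$, $\ \beta_2\ge0$ and $1-2\beta_2-\rho_2>0$.

**[A5]** $P[\chi\le r^{-(\rho_2-\alpha\rho)}]\le c_5r^{-L}$.

**[A6]** With $M_1=L/(1-\rho_1)$ and $M_2=L/(1-2\beta_2-\rho_2)$, the moments $E[D_T^{M_1}]$ and $E[W_T^{M_2}]$ are bounded uniformly in $\xi_0$ and $T$.

By [A4], $0<\rho_2<1$. Put

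$$
q=2-(\rho_1\vee\rho_2),\qquad d=1\vee\operatorname{diam}\Theta,\qquad
c_6=\sup_{\xi_0\in K,\,T>0}E\big[(3D_T+3)^{M_1}+(3W_T)^{M_2}\big].
$$

The last constant is finite by [A6].

**Theorem 1** *Assume* [A1]–[A6], *and let $C_L=c_1+c_2+d^{2L/\rho_2}(c_5+c_6)$. For every $\xi_0\in K$, $T>0$ and $r>0$, there is an event $G_T(r)$ with $P[G_T(r)^c]\le C_Lr^{-L}$ on which*

$$
\log\mathbb Z_T(u,\tau)\le-\tfrac23|u|^q\quad\text{for all }(u,\tau)\in V_T(r)\times\mathcal T.\tag{2}
$$

*In particular, Theorem 1 of Yoshida (2011) holds: for all $T>0$ and $r>0$,*

$$
\sup_{\xi_0\in K}P_{\xi_0}\Big[\sup_{(u,\tau)\in V_T(r)\times\mathcal T}\mathbb Z_T(u,\tau)\ge e^{-r^{2-(\rho_1\vee\rho_2)}/2}\Big]\le\frac{C_L}{r^L}.\tag{3}
$$

*Proof* Discard the null set in [A3], and define the random radius

$$
N=\max\Big\{(3D_T+3)^{\frac1{1-\rho_1}},\ (3W_T)^{\frac1{1-2\beta_2-\rho_2}},\ \chi^{-\frac1{\rho_2-\alpha\rho}}\Big\}\ge1.
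$$

Markov's inequality and [A5] give $P[N>t]\le(c_5+c_6)t^{-L}$ for all $t>0$. Hence, by [A1] and [A2],

$$
G_T(r)=S_T(r)\cap A(r)\cap\{d^{2/\rho_2}N\le r\}
$$

has the required probability. Fix an outcome in $G_T(r)$ and a point $(u,\tau)\in V_T(r)\times\mathcal T$. With $s=b_T^{1/2}$ and $h=a_Tu$, we have

$$
d^{2/\rho_2}N\le r\le|u|\le s|h|\le sd.\tag{4}
$$

Since $d^{2/\rho_2}\ge d\ge1$, both $r$ and $s$ are at least $N$.

(a) Let $|u|\le s^{1-\alpha}$. From $N\le r\le|u|$ we get $3(D_T+1)\le r^{-\rho_1}|u|$. Thus (1) gives

$$
\begin{aligned}
\log\mathbb Z_T(u,\tau)&\le D_T|u|-2r^{-\rho_1}|u|^2+r^{-\rho_1}(1+|u|^2)\\
&\le(D_T+1)|u|-r^{-\rho_1}|u|^2\le-\tfrac23r^{-\rho_1}|u|^2\le-\tfrac23|u|^{2-\rho_1}.
\end{aligned}\tag{5}
$$

(b) Let $|u|>s^{1-\alpha}$, so that $|h|>s^{-\alpha}$. From $N\le s$ we get

$$
3\,|(\mathbb Y_T-\mathbb Y)(\theta_0+h,\tau)|\le3W_Ts^{2\beta_2-1}\le s^{-\rho_2}\le\chi s^{-\alpha\rho}\le\chi|h|^\rho.\tag{6}
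$$

Thus [A3] gives

$$
\log\mathbb Z_T(u,\tau)=s^2\,\mathbb Y_T(\theta_0+h,\tau)\le-\tfrac23s^2\chi|h|^\rho\le-\tfrac23|u|^{2-\rho_2}.\tag{7}
$$

The last step follows from (4) and (6). Indeed, if $|h|\le1$, then $s^2\chi|h|^\rho\ge s^{2-\rho_2}$ and $s\ge|u|$. If $|h|>1$, then $\chi|h|^\rho\ge\chi\ge N^{-\rho_2}\ge d^2|u|^{-\rho_2}$ and $sd\ge|u|$.

As $|u|\ge1$, (5) and (7) prove (2). On $G_T(r)$, the supremum inside the probability in (3) is therefore at most $e^{-2r^q/3}<e^{-r^q/2}$, which proves (3). □

*Remark 1* The original proof runs a separate chain of probability estimates for each region. In the inner region it maximizes a quadratic in $|u|$, splits the event according to the position of the vertex, and estimates the resulting probabilities. In the outer region it introduces a level depending on $T$, compares the suprema of $\mathbb Y_T$, $\mathbb Y$ and $|\mathbb Y_T-\mathbb Y|$ with that level, and converts the resulting probability bounds from $b_T$ to $r$. Here the tail bound for $N$ and the pointwise inequalities (5)–(7) replace both chains. The first line of (5) and the bound $|u|\le sd$ are common to the two proofs. Since $N\ge1$, small values of $r$ need no separate treatment.

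*Remark 2* The formula for $C_L$ does not involve $\rho$. This matters because [A4] allows $\rho_2-\alpha\rho(\xi_0)$ to approach zero as $\xi_0$ varies. The use of [A5] in the original proof produces the factor $(\operatorname{diam}\Theta)^{L(2-\rho_2)/(\rho_2-\alpha\rho)}$, which is then unbounded if $\operatorname{diam}\Theta>1$. The proof above covers this case as well.

*Remark 3* In the usual case $\rho=2$, the same event carries a Gaussian bound. Using $s|h|\ge|u|$ and $\chi\ge r^{-(\rho_2-2\alpha)}$ in (7), together with (5), we obtain on $G_T(r)$

$$
\log\mathbb Z_T(u,\tau)\le-\tfrac23\,r^{-\{\rho_1\vee(\rho_2-2\alpha)\}}\,|u|^2\quad\text{for all }(u,\tau)\in V_T(r)\times\mathcal T.
$$

So when $\rho=2$, the number $\rho_2$ in the exponent of (3) may be replaced by $\rho_2-2\alpha$, with the same $C_L$.

## 3 Estimate of the moments of the estimators

Because (2) can be integrated in $u$, it applies directly to Bayes type estimators. In this section $\mathcal T$ is a single point, which we omit, and $\mathbb H_T$ extends continuously to $\overline\Theta$.

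Let $\hat\theta_T$ be a measurable maximizer of $\mathbb H_T$ on $\overline\Theta$, and put $\hat u_T=a_T^{-1}(\hat\theta_T-\theta_0)$. For a bounded prior density $\pi$ on $\Theta$, let $\tilde\theta_T$ be the mean of the probability density proportional to $e^{\mathbb H_T}\pi$. Then $\tilde u_T=a_T^{-1}(\tilde\theta_T-\theta_0)$ is given by

$$
\tilde u_T=\frac1{I_T}\int_{\mathbb U_T}u\,\mathbb Z_T(u)\pi(\theta_0+a_Tu)\,\mathrm du,\qquad
I_T=\int_{\mathbb U_T}\mathbb Z_T(u)\pi(\theta_0+a_Tu)\,\mathrm du.
$$

**Proposition 1** *In the setting of this section, assume* [A1]–[A6], *and let $0<p<L$.*

(a) *$E[|\hat u_T|^p]$ is bounded uniformly in $\xi_0\in K$ and $T>0$.*

(b) *Suppose also that, for some $T_0>0$,*

$$
\sup_{\xi_0\in K,\,T\ge T_0}E\big[(\log^+I_T^{-1})^{p/q}\big]<\infty.\tag{8}
$$

*Then $E[|\tilde u_T|^p]$ is bounded uniformly in $\xi_0\in K$ and $T\ge T_0$.*

*Proof* Suppose that a random variable $X\ge0$ satisfies $X\le r$ on $G_T(r)$ for every $r>0$. Then $P[X>r]\le C_Lr^{-L}$, and integration gives

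$$
E[X^p]\le1+\frac{pC_L}{L-p}.\tag{9}
$$

(a) If $|\hat u_T|>r$ at an outcome in $G_T(r)$, then (2) and continuity give $\mathbb H_T(\hat\theta_T)<\mathbb H_T(\theta_0)$, which is impossible. So (9) applies to $X=|\hat u_T|$.

(b) Let $J_T=(2\log^+I_T^{-1})^{1/q}$. On $G_T(r)$, every $u\in\mathbb U_T$ with $|u|>r+J_T$ satisfies

$$
I_T^{-1}\mathbb Z_T(u)\le e^{|u|^q/2}e^{-2|u|^q/3}=e^{-|u|^q/6}.
$$

Splitting the integral for $\tilde u_T$ at this radius, we obtain on $G_T(r)$

$$
|\tilde u_T|\le r+J_T+B,\qquad B=\sup_\Theta\pi\int_{\mathbb R^m}|u|e^{-|u|^q/6}\,\mathrm du<\infty.
$$

Hence (9) applies to $X=(|\tilde u_T|-J_T-B)^+$. Since $E[J_T^p]$ is uniformly bounded by (8), the assertion follows. □

*Remark 4* Part (a) is contained in Proposition 1 of Yoshida (2011). Condition (8) holds for every $p$ under the customary assumption that $E[I_T^{-1}]$ is uniformly bounded. In that case (b) bounds all moments of order $p<L$. The corresponding moment estimates in Yoshida (2011, Theorem 8; 2021, Theorem 2.9) sum over shells of unit width and require $L>p+1$, although they need only a polynomial threshold for $\mathbb Z_T$. A bound of the form (2), with a smaller constant in place of $2/3$, can also be recovered from (3) by summing over dyadic shells, as in the proof of Theorem 1 of Kinoshita and Yoshida (2019). The proof in Sect. 2 gives it without that step.

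## References

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Kinoshita, Y., Yoshida, N. (2019). Penalized quasi likelihood estimation for variable selection. arXiv:1910.12871.

Kutoyants, Y. A. (1984). *Parameter estimation for stochastic processes*. Berlin: Heldermann.

Kutoyants, Y. A. (2004). *Statistical inference for ergodic diffusion processes*. London: Springer.

Masuda, H. (2013). Convergence of Gaussian quasi-likelihood random fields for ergodic Lévy driven SDE observed at high frequency. *The Annals of Statistics, 41*, 1593–1641.

Masuda, H., Shimizu, Y. (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. *Mathematical Methods of Statistics, 26*, 81–110.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *The Annals of Statistics, 40*, 2877–2909.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics, 63*, 431–479.

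Yoshida, N. (2018). Partial quasi likelihood analysis. arXiv:1801.00279.

Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.
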